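# A Direct Convergence Proof for Probabilistic Black-Box Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic black-box checking (ProbBBC), due to Shijubo, Waga, and Suenaga, tests a stochastic system by learning a Markov decision process (MDP) that models it. Its main theorem says that, under fair sampling, the learned MDPs almost surely converge to an MDP equivalent to the system. The existing argument adds a termination analysis of an inner loop to the convergence theory of the learner $L^*_{\mathrm{MDP}}$. We give a short proof that uses neither. The learned MDPs have a limit whatever feedback the learner receives, and this limit is exact on every trace that is ever fed back. An incorrect limit would cause a trace on which it is inexact to be fed back. We also make the sampling assumption precise, and give two examples in which weaker readings of it make the theorem false.

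## 1 Introduction

Stochastic embedded systems often have to be tested without a model. *Probabilistic black-box checking (ProbBBC)* [1] extends black-box checking [4] to this setting. Given a system $\mathcal M$ and a specification $\varphi$, it repeats three phases.

- The **learning phase** builds a candidate MDP from an observation table, as in $L^*_{\mathrm{MDP}}$ [2].
- The **synthesis phase** computes a strategy for $\varphi$ that is optimal in the candidate.
- The **validation phase** runs $\mathcal M$, looks for a trace on which the candidate appears to be wrong, and adds this *witness* to the table.

The main theorem of [1, Section 4.3] states that the candidates almost surely converge to an MDP equivalent to $\mathcal M$. The difficulty is that validation first follows the synthesized strategy, and samples fairly only if this produces no witness. Its tests have fixed significance levels, so spurious witnesses can keep appearing and could postpone fair sampling forever.

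The existing argument measures the progress made by each witness. We avoid measuring progress. Since the table only grows, we can pass to its limit first and ask afterwards whether the limit is correct.

**Summary of the contributions.**

- We prove the convergence theorem from textbook probability, using no result on automata learning. The strategy-guided comparison is the one in [1], with its fixed sample size and significance levels.
- We obtain the termination of the inner loop, the main step in [1], as a corollary.
- We identify two points where the hypothesis in [1] needs correction. Fairness must be read as in the prose of [1], which covers all observable paths, because the formalization by cycle-free paths is too weak. The learner must also keep resampling its table, which the argument in [1] uses implicitly. Our theorem is the theorem of [1] with these two points made explicit.

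**Outline.** Section 2 discusses earlier work, and Section 3 fixes the algorithm. Section 4 contains the proof, and Section 5 the two examples. Section 6 concludes.

## 2 Related Work

| | Algorithm | Argument | Relies on |
|---|---|---|---|
| **This paper** | ProbBBC | limit of the table | textbook probability |
| [1] | ProbBBC | loop termination by counting states (sketch) | convergence and minimality results of [2] |
| [2] | $L^*_{\mathrm{MDP}}$ | comparison with an exact learner | canonical MDPs, correctness of the exact learner |

The table compares the convergence arguments. Tappler et al. [2] first analyze a learner with access to exact probabilities. They then show that sampled tables and sampled equivalence queries approach their exact counterparts. Shijubo et al. [1] reduce their theorem to this result. They argue that each witness creates a state with probability bounded below, and that a minimality lemma bounds the number of states.

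Several of our ingredients are known. The induction at the end of Lemma 4.4 is Angluin's [3], applied to a possibly infinite table. Comparing states by Hoeffding bounds goes back to Carrasco and Oncina [5]. Combining it with a vanishing significance level and the Borel–Cantelli lemma follows [6, 2]. Drawing all outcomes in advance is standard in bandit theory [7, Section 4.6]. Lemma 4.3(c) rests on a weak form of Chung's law of the iterated logarithm [8].

## 3 Preliminaries

We write $\|\cdot\|$ for the maximum norm. Besides König's lemma, the Borel–Cantelli lemma, and Kolmogorov's zero–one law, we use three standard facts [9, 10].

- *Hoeffding's inequality.* The mean of $k$ i.i.d. $[0,1]$-valued variables deviates from its expectation by more than $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2}$.
- *The martingale strong law.* A martingale with bounded increments is almost surely $o(n)$.
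- *Donsker's theorem.* For a random walk $W$ in $\mathbb R^d$ with i.i.d. bounded centered steps, $n^{-1/2}\max_{k\le n}\|W_k\|$ converges in law to $\sup_{s\le1}\|B_s\|$, where $B$ is a possibly degenerate Brownian motion. This supremum is below any given $\varepsilon>0$ with positive probability.

### 3.1 Systems and specifications

The system $\mathcal M$ is a finite MDP with finite input and output alphabets, whose states are labeled by outputs. It is *deterministic*: a state, an input, and the next output determine the next state.

A *trace* is a word $o_0a_1o_1\cdots a_ko_k$ of alternating outputs and inputs. A *test* is a trace followed by an input. A *continuation* is an alternating word that begins and ends with an input. The length of a word is its number of inputs.

A trace $t$, and each test $ta$, is *observable* if $t$ labels a path of positive probability from the initial state. Let $\mathcal M(u)$ be the distribution of the output following the test $u$, with $\mathcal M(u)=0$ if $u$ is unobservable. Two MDPs are *equivalent* if they have the same initial output and agree on all tests.

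**Observation 3.1.** Let $t$ and $t'$ be observable in $\mathcal M$ and $\mathcal M'$, respectively. Suppose that $\mathcal M(te)\ne\mathcal M'(t'e)$ for a continuation $e$, but for no continuation that is a proper prefix of $e$. Then $te$ and $t'e$ are both observable. Indeed, agreement on the prefixes makes them both observable or both unobservable, and in the latter case both values would be $0$.

The specification $\varphi$ is a safety LTL formula. A trace is *bad* if all its infinite extensions violate $\varphi$, and *good* otherwise. Safety means that every violation has a bad prefix.

### 3.2 Active learning of MDPs

Every run of $\mathcal M$ starts from the initial state, and is stored with its prefixes in a multiset $\mathcal S$ of traces. A run *samples* the tests and traces that are its prefixes. For a sampled test $u$, let $\#u$ be the number of runs that have sampled it, and let $f(u)$ be the empirical distribution of the next output. The *radius* of $u$ is

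$$\rho(u)=\sqrt{\frac{\ln(2/\alpha)}{2\,\#u}}.$$

Two tests $u,v$ *differ* if both have been sampled and $\|f(u)-f(v)\|>\rho(u)+\rho(v)$.

As in [2], the level $\alpha$ decreases with the data. We require, almost surely, that eventually $\alpha\le|\mathcal S|^{-\gamma}$ for a fixed $\gamma>2$, and that $\ln(1/\alpha)=o(n)$ in round $n$ of the algorithm. This covers the choice $\alpha=m^{-r}$ of [2], where $m$ counts runs and $r>2$, when the average run length stays bounded.

An *observation table* consists of a prefix-closed set $P$ of sampled traces and a prefix-closed set $X$ of continuations. Initially, $P$ contains only the initial output and $X$ is the input alphabet. The *rows* are the members of $P$ and their sampled one-step extensions. The *cells* are the tests $te$ with $t$ a row and $e\in X$.

Rows $t,t'$ are *compatible* if they end in the same output and there is no $e\in X$ for which $te$ and $t'e$ differ. We keep $X$ prefix-closed so that this comparison can detect a cell that is observable in only one of the two rows.

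To choose the *representatives*, scan $P$ in length-lexicographic order and keep each trace that is incompatible with all traces kept earlier. The learner applies the following repairs as long as possible.

- **Closedness.** If a row is compatible with no representative, add it to $P$.
- **Consistency.** If $t,t'\in P$ are compatible, but $taoe$ and $t'aoe$ differ for some $e\in X$, add $aoe$ and its prefixes that are continuations to $X$.

Each repair adds to $P$ or $X$ a new factor of a stored run, so the repairs terminate.

The states of the *candidate* are the representatives, labeled by their last outputs. The initial state is the trace of length zero. On input $a$, the state $r$ moves with probability $f(ra)(o)$ to a representative compatible with $rao$. If $ra$ has not been sampled, it moves to an auxiliary sink with a fresh output.

If $t$ leads to the representative $r$ in the candidate and $u=ta$, we write $u^*=ra$. This is the cell from which the candidate takes its prediction for $u$.

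### 3.3 Probabilistic black-box checking

Fix $N\ge2$ and $\delta\in(0,1)$, and let $\beta=\sqrt{\ln(2/\delta)/2}$. Round $n$ consists of the following steps, labeled as in [1]. Steps (C)–(E) form the validation phase.

**(A)** Make some runs to refine the cells, repair the table, and build the candidate $\mathcal H_n$.

**(B)** Compute the maximum probability $p_n$ of $\varphi$ in $\mathcal H_n$, and a deterministic strategy $s_n$ attaining it.

**(C)** Run $\mathcal M$ under $s_n$ independently $N$ times, and let $k$ be the number of good runs. Student's t-test *accepts* if

$$|k-Np_n|\le\tau\sqrt{k(N-k)/(N-1)}.\tag{1}$$

Here $\tau\ge1$ is the critical value, which allows every significance level up to $0.3$. Go to (E) if the test accepts, and to (D) otherwise.

**(D)** Return a shortest sampled trace $uo$ such that

$$|f(u)(o)-\mathcal H_n(u)(o)|>\beta/\sqrt{\#u}.\tag{2}$$

If there is none, go to (E).

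**(E)** Make some runs with random inputs and search for a witness. We allow two searches. The *one-sample search* is that of (D). The *two-sample search*, as in [2], returns any sampled trace $uo$ for which $u$ and $u^*$ differ, if there is one.

If $\varphi$ is bounded, the runs in (C) have a fixed length that decides $\varphi$. Otherwise their lengths are drawn independently from a fixed distribution with unbounded support. A trace in (C) that is unobservable in $\mathcal H_n$ is returned at once, and (E) may also return such a trace after making its runs.

A returned trace ends the round and is added to $P$ with its prefixes. Sample sizes are fixed, so each round makes at most a constant number $K$ of runs.

As in the convergence analysis of [2], rows are never deleted and there is no stopping rule: a new round starts even if (E) returns nothing. Like the proof in [1], we omit the optional optimization that interrupts (C) to recheck the table.

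## 4 Convergence of ProbBBC

### 4.1 Fair-sampling assumption

**Definition 4.1 (Fair sampling).** Sampling is *fair* if every observable test $u$ has a constant $c_u>0$ such that, conditionally on any past:

- **(F1)** each call of (E) samples $u$ with probability at least $c_u$;
- **(F2)** each call of (A) made while $u$ is a cell samples $u$ with probability at least $c_u$.

The uniform sampler of [1] satisfies (F1). For (F2), it suffices to make one run that chooses uniformly among the inputs that keep it on a prefix of a cell. Condition (F2) is our precise form of the premise in [1] that iterating (A)–(D) supplies the table with enough samples. We do not assume that (E) is ever called.

### 4.2 Outline of the proof

**Theorem 4.2 (Convergence).** *Under fair sampling, with probability $1$, the candidates converge to a deterministic MDP $\mathcal H$ equivalent to $\mathcal M$. That is, all but finitely many $\mathcal H_n$ have the labeled transition graph of $\mathcal H$, and their transition probabilities tend to those of $\mathcal H$.*

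Lemma 4.3 collects three facts on sampling. Lemma 4.4 constructs $\mathcal H$ and shows that it is exact on all witnesses. Lemma 4.5 shows that (C) always has a chance either to reach (E) or to sample an error of $\mathcal H$. An error would therefore produce a witness on which $\mathcal H$ is inexact.

Below, "in every late round" means in all but finitely many rounds. The exceptions may depend on the execution.

### 4.3 Adaptive sampling

**Lemma 4.3.** *Almost surely, the following hold for all finite sets $U$ of observable tests and all $c,\varepsilon>0$.*

*(a) Throughout every late round, $\|f(u)-\mathcal M(u)\|\le\rho(u)$ for all sampled tests $u$.*

*(b) If every late round has a phase that samples a member of $U$ with conditional probability at least $c$, then $\sum_{u\in U}\#u=\Omega(n)$ in round $n$.*

*(c) If $\#u=\Omega(n)$ for each $u\in U$, then there are infinitely many rounds $n$ throughout which $\|f(u)-\mathcal M(u)\|\le\varepsilon/\sqrt n$ for all $u\in U$.*

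*Proof.* Give each observable test $u$ an independent tape of i.i.d. outputs with law $\mathcal M(u)$, and answer the $k$th execution of $u$ with the $k$th entry. Since a trace determines the state of $\mathcal M$, this does not change the law of the execution. There are countably many sets $U$, so we may fix one.

(a) Let $u_j$ be the $j$th distinct test sampled. The event $u_j=u$ is decided before the tape of $u$ is read, so it is independent of that tape. Put $h=\max(j,k)$. Call $(j,k)$ *exceptional* if $u_j$ exists and the empirical law of its first $k$ entries is farther than $\sqrt{\ln(2h^\gamma)/(2k)}$ from $\mathcal M(u_j)$.

By Hoeffding's inequality, this has probability $O(h^{-\gamma})$. There are $2h-1$ pairs for each $h$, and $\gamma>2$. Hence only finitely many pairs are exceptional, almost surely.

Whenever $\#u_j=k$, we have $|\mathcal S|\ge h$, and so $\alpha\le h^{-\gamma}$ in late rounds. This proves the claim for non-exceptional pairs. For the finitely many exceptional pairs, the radius eventually exceeds $1$, because $\alpha\to0$.

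(b) For each phase, take the indicator that it samples a member of $U$, minus the conditional probability of this event at the start of the phase. The partial sums form a martingale with bounded increments, and are therefore $o(n)$.

(c) Let $W_k$ have one coordinate for each $u\in U$ and output $o$: the number of occurrences of $o$ in the first $k$ entries of the tape of $u$, minus $k\,\mathcal M(u)(o)$. Put

$$Z=\liminf_{n\to\infty}\ n^{-1/2}\max_{k\le Kn}\|W_k\|.$$

For every $\eta>0$, Donsker's theorem gives

$$\mathbb P(Z\le\eta)\ \ge\ \limsup_n\ \mathbb P\Big(\max_{k\le Kn}\|W_k\|<\eta\sqrt n\Big)>0.$$

Since $Z$ is a tail variable, $Z=0$ almost surely. The claim follows from $\|f(u)-\mathcal M(u)\|\le\|W_{\#u}\|/\#u$, because $\#u=\Omega(n)$ and $\#u\le Kn$. ∎

From now on, fix an execution satisfying Lemma 4.3 and the requirements on $\alpha$. The lemma holds for all $U,c,\varepsilon$ at once, so we may choose these depending on the execution.

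### 4.4 The limit of the candidates

Let $P_\infty$ and $X_\infty$ be the unions of $P$ and $X$ over all rounds. They may be infinite. Every returned trace belongs to $P_\infty$.

**Lemma 4.4.** *The candidates converge to a deterministic MDP $\mathcal H$. Every $t\in P_\infty$ is observable in $\mathcal H$, and $\mathcal H(ta)=\mathcal M(ta)$ for all inputs $a$.*

*Proof.* A cell remains a cell forever. By (F2), Lemma 4.3(a,b), and $\ln(1/\alpha)=o(n)$, each observable cell $u$ satisfies

$$\#u=\Omega(n),\qquad\rho(u)\to0,\qquad f(u)\to\mathcal M(u).\tag{3}$$

In particular, every observable one-step extension of a member of $P_\infty$ becomes a row.

For observable traces, write $t\approx t'$ if they end in the same output and $\mathcal M(te)=\mathcal M(t'e)$ for all $e\in X_\infty$. This equivalence relation has finitely many classes, since it relates traces that reach the same state of $\mathcal M$. It has two properties.

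(i) In every late round, all pairs of rows with $t\approx t'$ are compatible. This follows from Lemma 4.3(a) and the triangle inequality.

(ii) Any two fixed rows with $t\not\approx t'$ are incompatible in every late round. Indeed, either their last outputs are distinct, or Observation 3.1 gives observable cells $te,t'e$ with distinct distributions. These cells eventually differ by (3).

Let $R$ consist of the length-lexicographically least member of each $\approx$-class of $P_\infty$. In late rounds, the members of the finite set $R$ lie in $P$ and are pairwise incompatible by (ii). Every other member of $P$ is compatible with an earlier member of $R$ by (i). Thus $R$ is the set of representatives.

Let $r\in R$ and let $rao$ be observable. By closedness and (ii), in late rounds the corresponding transition leads to the unique $r'\in R$ with $r'\approx rao$. By (3), its probability tends to $\mathcal M(ra)(o)>0$. Unobservable extensions are never sampled and give no transition. This defines $\mathcal H$ and proves convergence.

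Finally, we show by induction that each $t\in P_\infty$ leads in $\mathcal H$ to a state $r\approx t$. Since all inputs belong to $X_\infty$, this gives $\mathcal H(ta)=\mathcal M(ra)=\mathcal M(ta)$.

The trace of length zero leads to itself. Suppose that $tao\in P_\infty$ and that $t$ leads to $r\approx t$. Then $rao$ is observable, because $\mathcal M(ra)=\mathcal M(ta)$. In late rounds, $t$ and $r$ are compatible by (i), so $tao$ and $rao$ are compatible by consistency. By (ii), $tao\approx rao$. Hence $tao$ leads to the state $r'\approx rao\approx tao$. ∎

For each test $u$ observable in $\mathcal H$, the cell $u^*$ is the same in all late rounds, and $\mathcal H(u)=\mathcal M(u^*)$. Therefore

$$\mathcal M(v)=\mathcal M(v^*)\quad\text{whenever }vo\in P_\infty.\tag{4}$$

### 4.5 Correctness of the limit

Call a test $u$ an *error* if it is observable in both $\mathcal M$ and $\mathcal H$, and $\mathcal M(u)\ne\mathcal H(u)$.

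**Lemma 4.5.** *There are $\ell$ and $c>0$ such that in every late round, conditionally on the past, (C) accepts with probability at least $c$, or samples an error of length at most $\ell$ with probability at least $c$.*

*Proof.* Consider the rounds in which $\mathcal H_n$ has the graph of $\mathcal H$. Choose a length $\ell$, drawn by (C) with probability $\lambda>0$, such that $s_n$ can produce a bad trace of length $\ell$ in $\mathcal H_n$ whenever $p_n<1$.

If $\varphi$ is bounded, the fixed run length works. Otherwise, suppose first that some strategy avoids bad traces forever in this graph. Then $p_n=1$ in all these rounds, and any $\ell$ works. If there is no such strategy, König's lemma shows that all sufficiently large $\ell$ work.

If $p_n>0$, then $s_n$ can also produce a good trace of length $\ell$ in $\mathcal H_n$. Hence there is a list of $N$ traces of length $\ell$, each possible in $\mathcal H_n$ under $s_n$, that satisfies (1):

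- If $p_n\in\{0,1\}$, take $k=Np_n$ good traces and $N-k$ bad ones.
- Otherwise take $k\in\{1,\dots,N-1\}$ with $|k-Np_n|\le1$. The right side of (1) is then at least $1$.

Let $\mu$ be the least positive transition probability of $\mathcal M$, and put $c=(\lambda\mu^\ell)^N$. If all the listed traces are observable in $\mathcal M$, then (C) draws this list, and accepts, with probability at least $c$.

Otherwise, one of them has a shortest prefix $uo$ that is unobservable in $\mathcal M$. Then $\mathcal M(u)(o)=0<\mathcal H(u)(o)$, so $u$ is an error. The first run of (C) samples $u$ with probability at least $\lambda\mu^\ell\ge c$. ∎

*Proof of Theorem 4.2.* Suppose that $\mathcal H$ is not equivalent to $\mathcal M$. By Observation 3.1, there is an error $w$. Let $L=\max(\ell,|w|)$, and let $U$ be the finite set of errors of length at most $L$.

By Lemma 4.5 and (F1), every late validation phase samples a member of $U$ with conditional probability at least $c\,c_w$. By Lemma 4.3(b), we can choose $u_n\in U$ with $\#u_n=\Omega(n)$ throughout round $n$. Thus $\rho(u_n)\to0$, and $\|f(u_n)-\mathcal M(u_n)\|\to0$ by Lemma 4.3(a).

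By Lemma 4.4, no late round returns a trace that is unobservable in its candidate. So every late round performs a search, in (D) or in (E).

A late round cannot perform the two-sample search. Indeed, $\mathcal M(u_n)\ne\mathcal H(u_n)=\mathcal M(u_n^*)$ and $U$ is finite, so $u_n$ and $u_n^*$ differ for large $n$, by (3). The search would then return some $vo$ for which $v$ and $v^*$ differ. This contradicts (4) and Lemma 4.3(a).

Hence every late round performs the one-sample search. Choose an output $o_n$ with $\mathcal M(u_n)(o_n)>\mathcal H(u_n)(o_n)$. For large $n$, the trace $u_no_n$ has been sampled and satisfies (2), since the left side stays away from zero while the right side tends to zero. The search therefore returns a trace $vo\in P_\infty$ of length at most $L$.

There are finitely many such traces, and their tests $v$ and $v^*$ are eventually cells. By (3), we can apply Lemma 4.3(c) to all these cells, with $\varepsilon<\beta/(2\sqrt K)$. Take a late round $n$ provided by that lemma, and let $vo$ be the trace it returns. The prediction $\mathcal H_n(v)$ is the value of $f(v^*)$ earlier in the same round. So (4) gives

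$$|f(v)(o)-\mathcal H_n(v)(o)|\ \le\ \frac{2\varepsilon}{\sqrt n}\ <\ \frac{\beta}{\sqrt{Kn}}\ \le\ \frac{\beta}{\sqrt{\#v}}.$$

This contradicts (2). ∎

**Corollary 4.6.** *Under fair sampling, (E) is almost surely called infinitely often. In other words, every execution of the loop (A)–(D) terminates.*

*Proof.* By Theorem 4.2, there are no errors. By Lemma 4.5, (C) accepts with conditional probability at least $c$ in every late round. Apply the martingale strong law as in Lemma 4.3(b). ∎

## 5 The role of the sampling assumption

The formal definition of fairness in [1] only asks (E) to sample the traces of maximal cycle-free paths. This cannot replace (F1).

**Example 5.1 (Cycle-free paths do not suffice).** Let $\mathcal M$ be a cycle of four states with outputs $x,y,y,y$ and a single input $a$. Let $\varphi$ say that the output after one step is $y$. The only maximal cycle-free path has the trace $xayayay$. Let (A) and (E) always make exactly this run.

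The learner obtains $P=\{x,xay\}$ and $X=\{a\}$, and every cell is sampled in every round. The candidate outputs $x$ and then $y$ forever. It agrees with all runs, so it never changes. However, $\mathcal M$ outputs $x$ after four steps.

Condition (F2) cannot be omitted either, whatever sampler (E) uses.

**Example 5.2 (The table must be resampled).** Let $\mathcal M$ have two states $q_0,q_1$ with output $y$, and two absorbing states $g,z$ named after their outputs. From the initial state $q_0$, input $a$ leads to $q_1$, and input $b$ leads to $g$ or $z$ with probability $1/2$ each. From $q_1$, both inputs lead to $z$. Let $\varphi$ say that the output after two steps is $g$. Take $N>4\beta^2$ and $\alpha\le1/2$.

Suppose that the first call of (A) makes three one-step runs, with inputs $a,b,b$, and that later calls make none. With probability $1/2$, the three traces are $yay$, $ybg$, and $ybz$. The candidate then merges $q_0$ and $q_1$. Its optimal strategy plays $a$ and then $b$, with value $1/2$.

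Every run of (C) is $yaybz$, so (C) rejects and (D) returns this trace. But $\|f(yb)-f(yayb)\|=1/2<\rho(yb)$, so the rows $y$ and $yay$ remain compatible. The same wrong candidate is built in every round, and (E) is never called.

## 6 Conclusions and future work

We proved the convergence of ProbBBC by taking the limit of its observation table and showing that the limit has no error. The proof needs no exact learner, no minimality lemma, and no estimate of the progress made by a witness.

The proof gives no useful rate, since the constant in Lemma 4.5 is exponentially small in $N$. Finite-sample bounds are one direction for future work. Another is to determine how far (F2) can be weakened.
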